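# Tight Limits on Exact Instance Compression of I.I.D. Data via Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement compresses convex empirical risk minimization (ERM) without loss by merging samples and features. On specially arranged data, it merges arbitrarily many distinct samples. We determine how many it can merge on random data. For i.i.d. samples from any distribution on $\mathbb R^D$, the expected number of samples removed beyond exact duplicates is $O(D\log D)$, whatever the sample size and the labels. The same holds for a uniformly random half of any fixed dataset. The bound applies to every equitable partition of the data matrix or of its Gram matrix. It is tight up to a constant factor, and the matching example uses only permutation symmetry.

## 1. Introduction

The cost of empirical risk minimization grows with the number of samples, so it is natural to shrink a training set before calling a solver. The simplest lossless method is deduplication, which replaces samples with identical features by one weighted sample.

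Color refinement can go further. Grohe et al. (2014) used equitable partitions to reduce linear programs, and Mladenov et al. (2017) treated convex quadratic programs. Zhu and Chen (2026) extended the approach to differentiable convex programs and obtained exact compression for linear, logistic and kernel regression. The advantage over deduplication can be enormous. With two features, the distinct rows $\pm(j,-j)$, $1\le j\le n/2$, collapse to one color whenever opposite rows share a label.

Such examples depend on exact cancellation, whereas training data are usually sampled. Zhu and Chen name the dependence on redundancy in the data as the main limitation of their method. In three of their five experiments no features are merged, in which case only identical rows can be merged. This leaves open whether some favorable distribution would allow much more.

The closest earlier results concern graph isomorphism. Color refinement separates all vertices of almost every graph (Babai et al., 1980). Improving on Gaudio et al. (2025), Anastos et al. (2025) used anticoncentration to prove the same for an arbitrary graph after a slight random perturbation. These theorems randomize every entry of the adjacency matrix. In ERM only the rows are independent, and the entries of a row may satisfy arbitrary relations. Nontrivial colors can then survive, and the question is how many samples they absorb.

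In this work, we show that the worst-case answer for i.i.d. data with $D$ features is $\Theta(D\log D)$ samples beyond duplicates, in expectation. The upper bound makes no assumption on the distribution and does not depend on the sample size. Hence, once the expected number of distinct rows is much larger than $D\log D$, color refinement keeps nearly all of them on average. At the scale $D\log D$, it can still beat deduplication by a polynomial factor.

Section 2 collects definitions and the published results we use. Section 3 states the upper bound and its tightness. Section 4 gives the consequences for specific models, and Section 5 concludes. The appendices contain the proofs.

## 2. Preliminaries

Throughout, $D\ge2$, and all implied constants are absolute.

### 2.1. Equitable Partitions

Let $\mathcal P$ and $\mathcal Q$ partition the rows and columns of a matrix into *colors*. The pair is *equitable* if each resulting block has constant row sums and constant column sums. Equivalently, the matrix maps $\mathcal Q$-constant vectors to $\mathcal P$-constant vectors, and its transpose does the reverse. Composing these maps gives

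$$(\mathcal P,\mathcal Q)\text{ is equitable on }X\quad\Longrightarrow\quad(\mathcal P,\mathcal P)\text{ is equitable on }XX^\top.\tag{1}$$

### 2.2. Anticoncentration and Sparsification

In the first two statements, the signs are independent and uniform.

- **Halász's inequality** (Halász, 1977; in this form, Ferber, Jain and Zhao, 2022, Theorem 1.11). If a family of vectors $z_i\in\mathbb R^d$, $d\le3$, splits into $h$ bases, then $\sum\pm z_i$ takes any given value with probability $O(h^{-d/2})$.
- **The Sárközy–Szemerédi theorem** (1965). If $z_1,\dots,z_h$ are distinct positive reals, then $\sum\pm z_i$ takes any given value with probability $O(h^{-3/2})$.
- **Spectral sparsification** (Batson et al., 2012, Theorem 3.1). For finitely many $z_i\in\mathbb R^d$ and $0<\varepsilon<1$, there are weights $w_i\ge0$, of which $O(d/\varepsilon^2)$ are nonzero, such that
$$(1-\varepsilon)\sum z_iz_i^\top\preceq\sum w_iz_iz_i^\top\preceq(1+\varepsilon)\sum z_iz_i^\top.$$

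We also use the **rank bound** (Odlyzko, 1988): a linear system of rank $r$ has at most $2^{b-r}$ solutions in $\{0,1\}^b$.

## 3. Limits of Compression

### 3.1. Compression Bound

**Definition 3.1.** For $X\in\mathbb R^{n\times D}$, let $m(X)$ be the number of distinct rows. Let $k(X)$ be the least number of colors in a partition $\mathcal P$ such that $(\mathcal P,\mathcal P)$ is equitable on $XX^\top$.

Grouping identical rows is equitable, so $k(X)\le m(X)$. By (1), every equitable partition of $X$ has at least $k(X)$ row colors. Thus $m(X)-k(X)$ bounds the number of samples saved beyond deduplication.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $D\ge2$,*

$$\mathbb E\,[m(X)-k(X)]\le C\,D\log D$$

*in each of the following settings:*

- *the rows of $X$ are i.i.d. from an arbitrary distribution on $\mathbb R^D$;*
- *the rows of $X$ are a uniformly random half of an arbitrary list of $2n$ vectors in $\mathbb R^D$.*

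The first setting follows from the second, by drawing $2n$ samples and conditioning on them. For the second, the proof has three parts.

1. We split the points into layers according to their density, meaning the number of points per dimension.
2. A coloring is determined by at most $D$ differences of points, while each nontrivial color imposes a constraint on the sample. This bounds the total affine rank of the nontrivial colors and produces the term $D\log D$.
3. It remains to rule out colors with many more points than their rank. In a layer of density $\delta$, a sparse graph lets us describe the relevant subspaces with $O(\log\delta)$ bits per dimension, independently of $D$. Together with anticoncentration, this bounds the expected excess by $O(D\delta^{-1/4})$, which is summable over the layers.

Parts 2 and 3 both use the fact that the coloring can be recovered without seeing the data along any direction that it collapses. Appendix A gives the details.

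### 3.2. Tightness via Permutation Symmetry

**Theorem 3.3.** *There is $c>0$ such that, for every sufficiently large $D$, there are a distribution on $\{0,1\}^D\times\{0,1\}$ and a sample size $n=\Theta(D\log D)$ with the following property. For $n$ i.i.d. labeled samples $(X,y)$,*

$$\mathbb E\,m(X)\ge(1-1/e)\,n,$$

*and $X$ has an equitable partition $(\mathcal P,\mathcal Q)$, with $X^\top y$ constant on the colors of $\mathcal Q$, such that $\mathbb E|\mathcal P|\le n^{1-c}$.*

Consequently, the supremum of $\mathbb E[m(X)-k(X)]$ over all distributions and sample sizes is $\Theta(D\log D)$.

The example, given in Appendix B, consists of two one-hot encoded attributes. Any two samples that it merges are exchanged by a permutation symmetry of the labeled data. So the largest expected saving from color refinement is within a constant factor of the largest expected saving from symmetry.

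## 4. Applications in Machine Learning

Below, $X$ is drawn in either setting of Theorem 3.2.

### 4.1. Linear, Polynomial and Logistic Regression

The reductions for least squares and for binary and multiclass logistic regression (Zhu and Chen, 2026, Theorems 4.1, 4.3 and 4.4) require an equitable partition of $X$. They keep at least one sample per row color, and their elastic-net versions use the same partitions. The conditions on labels and weights only restrict the choice further.

By Theorem 3.2, each reduction therefore keeps at least $\mathbb E\,m(X)-CD\log D$ samples in expectation. The partition in Theorem 3.3 satisfies the conditions for least squares and for binary logistic regression with unit weights, so the loss term has the correct order. For polynomial regression or another fixed feature map, the bound applies to the expanded matrix, with $D$ its number of columns.

### 4.2. Arbitrary Reduction Colorings for Binary Logistic Regression

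A coloring of the coefficients is a *reduction coloring* if the gradient is color-constant at every color-constant point (Zhu and Chen, 2026, Definition 3.1). One might hope to escape Theorem 3.2 through weaker sufficient conditions for this property. For binary logistic regression this is impossible, even if colorings are replaced by arbitrary subspaces.

**Proposition 4.1.** *Let $F(w,b)$ be the binary logistic objective on $X$, with intercept $b$, unit weights and any labels. Let $U\subseteq\mathbb R^D$ be a subspace with $\nabla_wF(w,b)\in U$ for all $w\in U$ and $b\in\mathbb R$. Then the rows of $X$ have at least $k(X)$ distinct orthogonal projections onto $U$.*

The proof is in Appendix C.

### 4.3. Kernel-Based Models

The reductions for kernel ridge and kernel logistic regression (Zhu and Chen, 2026, Theorems 4.5 and 4.6) require an equitable partition of the kernel matrix. If the kernel has a fixed feature map into $\mathbb R^D$, this matrix is $XX^\top$ for the mapped data. Theorem 3.2 then applies directly.

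## 5. Conclusion

On i.i.d. data with $D$ features, equitable partitions save $O(D\log D)$ samples over deduplication in expectation, and some distributions attain this order. Any larger saving on a fixed dataset falls to this level, in expectation, when a random half of the dataset is discarded.

We have not optimized the constant. The bound does not cover kernels of infinite rank, preprocessing fitted to the sample, approximate partitions, or exact methods of other kinds, such as sufficient statistics for least squares. It would be interesting to find the corresponding limit when features are centered or standardized before refinement.

## A. Proof of the Compression Bound

Fix $x_1,\dots,x_{2n}\in\mathbb R^D$, and let $I$ be a uniformly random set of $n$ indices. The *bit* of index $i$ is $1\{i\in I\}$. Let $\mathcal X$ be the set of distinct vectors in the list, which we call *points*. For each point $a$, fix one index carrying it and write $\xi_a$ for that bit. Put

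$$s(A)=\sum_{i\in I:\ x_i\in A}x_i,\qquad s=s(\mathbb R^D).$$

For $T\subseteq\mathcal X$, let $\operatorname{rk}T$ be the linear rank of $\{(a,1):a\in T\}$.

### A.1. Classes and Layers

Define $L_0=\{0\}$ and

$$L_{t+1}=\operatorname{span}\{s(A):A\text{ is a coset of }L_t^\perp\}.$$

This operation is monotone under inclusion, so the sequence increases and stabilizes at a subspace $L$. A *class* is a nonempty intersection of $\mathcal X$ with a coset of $L^\perp$.

For $\mathcal Y\subseteq\mathcal X$, let $W(\mathcal Y)$ be spanned by the differences of points of $\mathcal Y$ that share a class. Set

$$W=W(\mathcal X),\qquad \mathcal N=\mathcal X\setminus W^\perp,\qquad M=|\mathcal N|.$$

Then $W\perp L$, and two points share a class exactly when their difference lies in $W$. Every class $S$ has $s(S)\in L$, so $s(S)\perp W$ and $s\perp W$. Each class contains at most one point outside $\mathcal N$.

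**Lemma A.1.** $m(X)-k(X)\le M$.

*Proof.* Let $\mathcal P$ attain $k(X)$, and let $L'$ be spanned by the sums of the rows in each color. By equitability, rows of the same color lie in the same coset of $L'^\perp$. Hence the operation above maps $L'$ to a subspace of $L'$, and induction gives $L\subseteq L'$. Thus each color lies within one class. At least $m(X)-M$ distinct rows lie outside $\mathcal N$, and these belong to different classes. ∎

It therefore suffices to prove $\mathbb EM=O(D\log D)$.

We use a peeling step from the theory of principal partitions (see Fujishige, 2009). Given a finite family $F$ of vectors and $\kappa>0$, fix a subfamily $F^+$ maximizing $|F^+|-\kappa\operatorname{rank}F^+$. Comparing it with its supersets and subsets gives

$$\begin{aligned}|T|&\le\kappa\operatorname{rank}T&&(T\subseteq F\setminus F^+),\\ |F^+\setminus T|&\ge\kappa(\operatorname{rank}F^+-\operatorname{rank}T)&&(T\subseteq F^+).\end{aligned}\tag{2}$$

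Let $\delta$ descend through the powers of two, from one exceeding $|\mathcal X|$ down to $1$. At each step, apply peeling with $\kappa=\delta$ to the vectors $(a,1)$ of the remaining points. Remove the resulting set and call it the *layer* $\mathcal Y_\delta$. Layers with larger $\delta$ are empty. Write $\mathcal X_\delta=\bigcup_{\delta'\ge\delta}\mathcal Y_{\delta'}$. These sets do not depend on $I$, and

$$|\mathcal X\setminus\mathcal X_\delta|\le\delta(D+1),\qquad |T|\le2\delta\operatorname{rk}T\le3\delta D\quad(T\subseteq\mathcal Y_\delta).\tag{3}$$

For $\mathcal Y=\mathcal Y_\delta$, and by summing over layers also for $\mathcal Y=\mathcal X_\delta$,

$$|\mathcal Y\setminus T|\ge\delta(\operatorname{rk}\mathcal Y-\operatorname{rk}T)\qquad(T\subseteq\mathcal Y).\tag{4}$$

Take $T=\mathcal Y\setminus\mathcal N$. The vectors $(a,1)$ with $a\in T$ are orthogonal to $W\times\{0\}$. Their span therefore excludes every $(a,1)$ with $a\in\mathcal N$, and $\operatorname{rk}\mathcal Y\ge\operatorname{rk}T+\dim W(\mathcal Y)$. So for both choices of $\mathcal Y$,

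$$|\mathcal Y\cap\mathcal N|\ge\delta\dim W(\mathcal Y),\qquad\text{and}\qquad|\mathcal Y\cap\mathcal N|\text{ is }0\text{ or at least }\delta.\tag{5}$$

### A.2. Four Lemmas

**Lemma A.2.** *Let $B$ be a fixed set of $b$ points. Each pattern of $(\xi_a)_{a\in B}$ has probability $O(\sqrt{b+1}\,2^{-b})$. Suppose that, for every setting of the other bits, an event allows at most $\theta2^b$ patterns on $B$. Then it has probability $O((b+1)^{3/2}\theta)$.*

*Proof.* A pattern with $j$ ones has probability

$$\pi_j=\binom{2n-b}{n-j}\Big/\binom{2n}{n}=O\left(2^{-b}\sqrt{\frac{2n+1}{2n-b+1}}\right)=O(2^{-b}\sqrt{b+1}).$$

The other bits determine $j$, and given them the pattern is uniform among those with $j$ ones. Hence the event has probability at most $\theta2^b\sum_{j=0}^b\pi_j$. ∎

We extract independent signs by the standard pairing argument (see Ferber, Kwan and Sauermann, 2022). Given disjoint pairs of points, call a pair *active* if its two bits differ. *Exposing* the pairs means conditioning on the bit sum of each pair and on all other bits. After exposure, the active pairs are oriented independently and uniformly.

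Suppose the pairs form $h$ groups of size $d\le3$. By Chernoff's bound and Lemma A.2,

$$\Pr(\text{fewer than }h/2^{d+1}\text{ groups are entirely active})=O(e^{-\Omega(h)}).\tag{6}$$

**Lemma A.3.** *Let $Z$ be a fixed subspace.*

*(a) Suppose $\dim Z=d\le3$ and there are $h$ groups of $d$ pairs, all disjoint, such that the differences in each group project to a basis of $Z$. Then $\Pr(s\perp Z)=O(h^{-d/2})$.*

*(b) If a coset of $Z$ contains $h$ points, then $\Pr(s\perp Z)=O(h^{-3/2})$.*

*Proof.* For (a), expose the pairs and apply (6) and Halász's inequality. For (b), choose $z\in Z$ such that $z\cdot a$ takes distinct values on the $h$ points. Pair the $i$th smallest value with the $i$th largest. The resulting differences are positive and distinct, so (6) and the Sárközy–Szemerédi theorem apply to $z\cdot s$. ∎

The next lemma is what allows us to take union bounds over subspaces of $W$ without describing $W$ itself.

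**Lemma A.4.** *Let $Z$ be a subspace, and let $B_1,B_2,\dots$ be disjoint sets of points, each contained in a coset of $Z$. Consider two outcomes of $I$ that have the same bit sum on each $B_j$ and agree on all other bits. If both satisfy $Z\subseteq W$, then they have the same classes and the same class sums $s(S)$.*

*Proof.* Mark the second outcome with primes, and suppose $L_t=L'_t$. Since $L_t\perp Z$, each coset $A$ of $L_t^\perp$ contains each $B_j$ entirely or not at all. Equality of the bit sums gives $s(A)-s'(A)\in Z$. But $s(A)\in L$ and $s'(A)\in L'$ are both orthogonal to $Z$. Hence $s(A)=s'(A)$ and $L_{t+1}=L'_{t+1}$. The claim follows by induction. ∎

The last lemma combines sparsification with a variant of radial isotropic position (Barthe, 1998; Forster, 2002).

**Lemma A.5.** *Let $\kappa\ge1$, and let $(z_e)_{e\in F}$ be a finite family of vectors with $|T|\le\kappa\operatorname{rank}T$ for all $T\subseteq F$.*

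*(a) There are symmetric weights $p_{ef}\in[0,1]$ with $p_{ee}=1$ and $\sum_fp_{ef}\le2\kappa$, such that $\sum_{e,f\in T}p_{ef}\ge|T|^2/\operatorname{rank}T$ for all nonempty $T$.*

*(b) There is a graph on $F$ with $O(\kappa^2|F|)$ edges in which every set $T$ spanning no edge has $|T|\le2\operatorname{rank}T$.*

*Proof.* (a) For $\eta\in\mathbb R^F$, put

$$A=\mathrm{Id}+\sum_e\exp(\eta_e)z_ez_e^\top,\qquad\Phi(\eta)=\log\det A-\frac1{2\kappa}\sum_e\eta_e.$$

By the Cauchy–Binet formula, $\det A$ is a positive combination of the terms $\exp(\sum_{e\in J}\eta_e)$ over all linearly independent $J\subseteq F$. The matroid greedy algorithm gives

$$\max_J\sum_{e\in J}\eta_e=\int_0^\infty\operatorname{rank}\{e:\eta_e>\tau\}\,d\tau\ge\frac1\kappa\sum_e\max(\eta_e,0).$$

So $\Phi(\eta)-\|\eta\|_1/(2\kappa)$ is bounded below, and $\Phi$ has a minimizer. There, $\exp(\eta_e)z_e^\top A^{-1}z_e=1/(2\kappa)$ for all $e$. The vectors $\hat z_e=\sqrt{2\kappa\exp(\eta_e)}\,A^{-1/2}z_e$ thus have unit length, and $\sum_e\hat z_e\hat z_e^\top\preceq2\kappa\,\mathrm{Id}$.

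Set $p_{ef}=(\hat z_e\cdot\hat z_f)^2$. The bound on row sums follows. The lower bound is the Cauchy–Schwarz inequality for the nonzero eigenvalues of the Gram matrix of $(\hat z_e)_{e\in T}$.

(b) Let $1_e$ denote a coordinate vector of $\mathbb R^F$. Sparsify the vectors $\sqrt{p_{ef}}\,(1_e+1_f,\,1_e-1_f)$, indexed by unordered pairs $e\ne f$, with $\varepsilon=1/(2\kappa)$. Take the pairs of nonzero weight as edges. Let

$$Q^\pm=\sum_{\{e,f\}}p_{ef}\,(1_T(e)\pm1_T(f))^2.$$

If $T$ spans no edge, the sparsified versions of $Q^+$ and $Q^-$ coincide. Therefore

$$4\sum_{\{e,f\}\subseteq T}p_{ef}=Q^+-Q^-\le\varepsilon(Q^++Q^-)\le4\varepsilon\kappa|T|=2|T|.$$

Thus $\sum_{e,f\in T}p_{ef}\le2|T|$, and (a) gives the claim. ∎

### A.3. The Total Rank of the Classes

Let $R_\delta$ be the sum of $\operatorname{rk}(S\cap\mathcal X_\delta)-1$ over the classes $S$ meeting $\mathcal X_\delta$.

**Proposition A.6.** *There is an absolute constant $C_0$ with the following property. Let $M_0\ge1$ be an integer and $\Lambda=\log(4M_0D)$. The probability that $M=M_0$ and one of the following fails is $O(M_0^{-3})$:*

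*(i) at most $C_0D\Lambda$ classes meet $\mathcal N$;*

*(ii) $R_\delta\le C_0\Lambda M/\delta$ for every $\delta$.*

*Proof.* Let $\delta^*$ be the least power of two exceeding $M_0$, and put $V=\operatorname{span}\mathcal X_{\delta^*}$. If $M=M_0$, then (5) shows that $\mathcal N$ avoids $\mathcal X_{\delta^*}$, so $W\perp V$. By (3), at most $3M_0D$ points lie outside $\mathcal X_{\delta^*}$.

Of two distinct points $a,a'$ in one class, at least one, say $a$, is outside $\mathcal X_{\delta^*}$. Either $a'$ is also outside it, or $a'$ is the projection of $a$ onto $V$. So, up to sign, all differences within classes belong to a fixed list of at most $e^{2\Lambda}$ vectors, including zero. There are therefore at most $e^{2\Lambda r}$ candidates for any $W(\mathcal Y)$ of dimension at most $r$.

(i) The event $W=Z$ determines the classes and $\mathcal N$. Suppose $q$ classes meet $\mathcal N$, and choose a point of $\mathcal N$ in each. The conditions $s(S)\perp Z$ determine these $q$ bits from the others. By Lemma A.2, $\Pr(W=Z)=O((2/3)^q)$. A union bound over the candidates with $q>C_0D\Lambda$ gives $O(M_0^{-3})$ when $C_0$ is large.

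(ii) If $\delta>M_0$, then $R_\delta=0$ by (5). Fix $\delta\le M_0$ and a candidate $Z$ of dimension $r\ge1$. On the event $W(\mathcal X_\delta)=Z$, the sets $S\cap\mathcal X_\delta$ are the intersections of $\mathcal X_\delta$ with cosets of $Z$. In each such set with at least two points, fix an affine basis $B_j$, of size $d_j+1$. Then $R_\delta=R:=\sum_jd_j$, and the $B_j$ lie in different classes.

Fix the other bits and the bit sum on each $B_j$. By Lemma A.4, each vector $\sum_{a\in B_j}\xi_a(a,1)$ is then determined on this event. By affine independence, so are the bits. Lemma A.2 therefore applies with $b\le2R$ and

$$\theta=\prod_j\frac{d_j+2}{2^{d_j+1}}\le(3/4)^R.$$

It gives $\Pr(W(\mathcal X_\delta)=Z)=O((4/5)^R)$. Summing over $\delta$, $r$ and the candidates with $R>C_0\Lambda r$ gives $O(M_0^{-3})$ when $C_0$ is large. Finally, $r\le M/\delta$ by (5). ∎

### A.4. The Excess in One Layer

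Put $M_\delta=|\mathcal Y_\delta\cap\mathcal N|$ and $\rho_\delta=\sum_S\operatorname{rk}(S\cap\mathcal Y_\delta\cap\mathcal N)$.

**Proposition A.7.** *There is an absolute constant $\delta_0$ such that, for every power of two $\delta\ge\delta_0$,*

$$\mathbb E\big[M_\delta\,1\{M_\delta>4\rho_\delta\}\big]=O(D\delta^{-1/4}).$$

*Proof.* Write $\mathcal Y=\mathcal Y_\delta$ and $\ell=\log_2\delta$. We choose $\delta_0$ last, large compared with the other constants. By (3), Lemma A.5 applies to the vectors $(a,1)$, $a\in\mathcal Y$, with $\kappa=2\delta$. It gives fixed weights $p$ and a fixed graph $\Gamma$ on $\mathcal Y$ with $O(\delta^3D)$ edges.

**Step 1: Two rare coincidences.** Call an edge $uv$ of $\Gamma$ *narrow* if $a\mapsto(u-v)\cdot a$ is constant on all but at most $\delta^8$ points of $\mathcal Y$. Otherwise call it *wide*. For a wide edge, we can greedily choose $\delta^8/2$ disjoint pairs on which this function differs. Lemma A.3(a) then gives $\Pr(s\cdot u=s\cdot v)=O(\delta^{-4})$. So the number $H_1$ of wide edges inside classes satisfies

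$$\mathbb EH_1=O(D/\delta).\tag{7}$$

For $u\in\mathcal Y$, let $J_u=\{v\in\mathcal Y:s\cdot v=s\cdot u\}$. This contains every point of $\mathcal Y$ in the class of $u$. Call $u$ *heavy* if $\sum_{v\in J_u}p_{uv}\ge\delta/\ell^7$, and let $H_2$ count the heavy points. We claim that

$$\mathbb EH_2=O(D\ell^{32}\delta^{-1/2}).\tag{8}$$

Fix $u$. The measure $\omega(v)=p_{uv}/(4\delta)$ has total mass at most $1$ and atoms at most $1/(4\delta)$. Put $\gamma=1/(4\ell^7)$. Call a triple in $\mathcal Y^3$ *good* if its affine hull together with $u$ has dimension $3$ or has $\omega$-mass at least $\gamma/2$.

A fixed good triple lies in $J_u^3$ with probability $O((\gamma\delta)^{-3/2})$. Indeed, a hull of mass at least $\gamma/2$ contains at least $2\gamma\delta$ points, and Lemma A.3(b) applies. For a hull of dimension $3$, note from (4) that deleting fewer than $\delta$ points does not change the affine hull of $\mathcal Y$. We can therefore choose $\lfloor\delta/6\rfloor$ groups for Lemma A.3(a) greedily, one pair at a time.

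If $u$ is heavy, then $\omega(J_u)\ge\gamma$, and the good triples in $J_u^3$ have $\omega^{\otimes3}$-mass at least $(\gamma/2)^3$. To see this, choose three points of $J_u$ in turn, requiring each to lie outside the current hull whenever that hull has mass below $\gamma/2$. Each step has mass at least $\gamma/2$ available, and the resulting triple is good.

Markov's inequality now gives $\Pr(u\text{ is heavy})=O(\gamma^{-9/2}\delta^{-3/2})$. Summing over the at most $3\delta D$ points proves (8).

The remaining steps show that, outside an event of probability $O(\delta^{-3})$,

$$M_\delta>\max\{4\rho_\delta,\ 8H_1,\ D/\delta\}\quad\Longrightarrow\quad M_\delta=O(\ell H_2).\tag{9}$$

Since $M_\delta\le3\delta D$, statements (7)–(9) imply the proposition.

**Step 2: A large matching with a short description.** Assume the hypothesis of (9), and write $g=M_\delta$. Take a maximal matching of $\Gamma$ within each set $S\cap\mathcal Y\cap\mathcal N$. By Lemma A.5(b), at most $2\rho_\delta<g/2$ points are left uncovered in total. So the matchings have at least $g/4$ edges, of which at least $g/8$ are narrow.

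For each subspace $Z$, fix a maximum matching $F(Z)$ among the narrow edges whose differences lie in $Z$. Let $\psi(t)$ be the largest value of $|F(Z)|$ over subspaces $Z\subseteq W$ spanned by the differences of at most $t$ narrow edges. Then:

- $\psi(t)\le g$, since every edge inside a class meets $\mathcal N$.
- $\psi(g/\delta)\ge g/8$, since $\dim W(\mathcal Y)\le g/\delta$ by (5).
- $\psi(t)\le t\delta^8$, since all but at most $t\delta^8$ points of $\mathcal Y$ have the same projection onto $Z$.

Halve $t$ repeatedly, from $g/\delta$ down to $g/(16\delta^8)$. This takes $O(\ell)$ steps and decreases $\psi$ by at least $g/16$. Choosing the step with the largest decrease and rounding down, we get an integer $r\ge1$ with

$$\frac{g}{16\delta^8}\le r\le\frac g\delta,\qquad\psi(r)-\psi(r/2)\ge\frac{c_1g}{\ell},$$

where $c_1>0$ is absolute. Let $Z_1$ attain $\psi(r)$.

Apply peeling to the differences of $F=F(Z_1)$ with $\kappa=2g/r\le32\delta^8$, and put $E=F\setminus F^+$. By (2), $\operatorname{rank}F^+\le g/\kappa=r/2$, so $|F^+|\le\psi(r/2)$. Hence

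$$c_1g/\ell\le|E|\le g,\qquad|T|\le\kappa\operatorname{rank}T\quad(T\subseteq E).\tag{10}$$

The matching $E$ depends only on $(g,r,Z_1)$. Call any triple $(g,r,Z_1)$ a *seed* if:

- $g,r$ are positive integers with $g\ge D/\delta$ and $g/(16\delta^8)\le r\le g/\delta$;
- $Z_1$ is spanned by the differences of at most $r$ narrow edges;
- the associated matching $E$ satisfies (10).

The set of seeds does not depend on $I$. For any seed, $g$, $D$ and the number of edges of $\Gamma$ are all at most $\delta^{O(1)}r$. Using $\sum_{j\le r}\binom Nj\le(eN/r)^r$ for $N\ge r$, there are at most $\delta^{O(r)}$ seeds with a given $r$.

**Step 3: The matching has low rank within classes.** Fix a seed. If $Z_1\subseteq W$, every edge of $E$ lies inside a class. Let $E_S$ be the set of active edges in class $S$. For a large constant $C_1$, we claim that, outside an event of probability $O(\delta^{-3})$, every seed with $Z_1\subseteq W$ satisfies

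$$\sum_S|E_S|\ge\frac{c_1g}{4\ell},\qquad\sum_S\operatorname{rank}E_S\le C_1r\ell.\tag{11}$$

Since $|E|\ge c_1\delta r/\ell$, (6) shows that the first inequality fails with probability $O(\delta^{-C_1r})$.

For the second, expose the pairs of $E$. By Lemma A.4, all remaining outcomes with $Z_1\subseteq W$ have the same classes and class sums. Their orientations therefore solve one linear system of rank $\sum_S\operatorname{rank}E_S$. If this rank exceeds $C_1r\ell$, these outcomes have conditional probability at most $\delta^{-C_1r}$, by the rank bound. A union bound over the seeds proves the claim.

**Step 4: Large blocks have low rank within classes.** For each seed, fix a graph $\Gamma'$ with vertex set $E$, by applying Lemma A.5(b) to the differences. By (10), it has at most $\delta^{O(1)}g$ edges. Also fix a first endpoint $a_e$ of each $e\in E$.

An *extension* of the seed is a subspace $Z_2$ spanned by the vectors $a_e-a_f$ for at most $g/\delta$ edges $ef$ of $\Gamma'$. For a given $g$, there are at most $\delta^{O(g/\delta)}$ seeds and extensions in total.

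Put $\beta=\lfloor\delta/\ell^3\rfloor$. For each extension, cut the intersection of $\mathcal Y$ with each coset of $Z_2$ into as many blocks of size $\beta$ as possible, in a fixed way. Let $B$ be the union of the blocks. We claim that, outside an event of probability $O(\delta^{-3})$, every extension with $Z_2\subseteq W$ and $|B|\le2g$ satisfies

$$\sum_S\operatorname{rk}(S\cap B)\le g\ell^5/\delta.\tag{12}$$

Fix an extension with $|B|\le 2g$, and fix all bits other than $(\xi_a)_{a\in B}$. There are at most $(\beta+1)^{2g/\beta}$ choices of bit sums on the blocks. For each choice, Lemma A.4 shows that all outcomes with $Z_2\subseteq W$ have the same classes and the same vectors $\sum_{a\in S\cap B}\xi_a(a,1)$. By the rank bound and Lemma A.2, the probability that $Z_2\subseteq W$ and (12) fails is

$$O\big(g^{3/2}(\beta+1)^{2g/\beta}\,2^{-g\ell^5/\delta}\big).$$

Every seed has $g\ge\delta$. So the first two factors and the number of extensions are each $2^{O(g\ell^4/\delta)}$. The total failure probability is thus $O(\sum_{g\ge\delta}2^{-g\ell^5/(2\delta)})=O(\delta^{-3})$.

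**Step 5: Many points are heavy.** Exclude the failure events of Steps 3 and 4, and take the seed from Step 2. One vertex from each component of $\Gamma'[E_S]$ gives a set spanning no edge. By Lemma A.5(b) and (11), the graphs $\Gamma'[E_S]$ therefore have at most $2C_1g\ell/\delta$ components in total.

Let $Z_2$ be spanned by the vectors $a_e-a_f$ over all edges of these graphs. It lies in $W(\mathcal Y)$, so it has dimension at most $g/\delta$ and is an extension. The first endpoints in each component lie in one coset of $Z_2$. Cutting into blocks discards fewer than $\beta$ points per coset, so

$$|B|\ge\frac{c_1g}{4\ell}-\frac{2C_1g}{\ell^2}.$$

Each block lies in a class and so has at most one point outside $\mathcal N$. Hence $|B|\le2g$, and (12) holds.

Let $T$ be the set of points of $S\cap B$ that are not heavy. If $T$ is nonempty, Lemma A.5(a) gives

$$\frac{|T|^2}{\operatorname{rk}T}\le\sum_{u,v\in T}p_{uv}\le\frac{|T|\delta}{\ell^7}.$$

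By (12), at most $g/\ell^2$ points of $B$ fail to be heavy. For large $\delta$, this gives $H_2\ge c_1g/(8\ell)$, which is (9). ∎

### A.5. Proof of Theorem 3.2

Outcomes in which a conclusion of Proposition A.6 fails contribute $O(\sum_{M_0}M_0^{-2})=O(1)$ to $\mathbb EM$. Consider any other outcome with $M\ge1$. Put $\Lambda=\log(4MD)$, and let $\delta_1$ be the least power of two that is at least $\max\{\delta_0,32C_0\Lambda\}$.

Suppose a class $S$ meets $\mathcal Y_\delta\cap\mathcal N$. If $|S\cap\mathcal X_\delta|\ge2$, it contributes at most $2(\operatorname{rk}(S\cap\mathcal X_\delta)-1)$ to $\rho_\delta$. Otherwise it contributes $1$, and $\mathcal Y_\delta$ is the highest layer that it meets. Proposition A.6 therefore gives

$$\sum_{\delta\ge\delta_1}\rho_\delta\le C_0D\Lambda+2\sum_{\delta\ge\delta_1}R_\delta\le C_0D\Lambda+\frac M8.$$

Let $H=\sum_{\delta\ge\delta_0}M_\delta\,1\{M_\delta>4\rho_\delta\}$. Since $\delta$ runs over powers of two, Proposition A.7 gives $\mathbb EH=O(D)$. By (3),

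$$M\le\delta_1(D+1)+4\sum_{\delta\ge\delta_1}\rho_\delta+H\le O(D\Lambda)+\frac M2+H.$$

Thus $M\le C_2D\log(4MD)+2H$ for an absolute constant $C_2$. Using $\log M\le\log(2C_2D)+M/(2C_2D)$, we obtain $M\le O(D\log D)+4H$. Taking expectations and applying Lemma A.1 completes the proof. ∎

## B. Proof of Tightness

*Proof of Theorem 3.3.* Put $q=\lfloor D/2\rfloor$, $t=\lfloor(\log_2D)/6\rfloor$ and $n=qt$. To draw a sample, choose $(j,\tau)$ uniformly from $\{1,\dots,q\}\times\{1,\dots,t\}$ and set

$$x=e_j+e_{q+\tau},\qquad y=\tau\bmod2,$$

where $e_j$ is a coordinate vector. There are $n$ equally likely rows, so $\mathbb E\,m(X)=n(1-(1-1/n)^n)\ge(1-1/e)n$.

Let $N_{j\tau}$ count the samples of type $(j,\tau)$, and write $N_j=(N_{j1},\dots,N_{jt})$. Color each feature $j\le q$ by $N_j$, and give every other feature its own color. Color a sample of type $(j,\tau)$ by $(N_j,\tau)$.

A sample of color $(N,\tau)$ has one $1$ among the features of color $N$ and one $1$ in feature $q+\tau$. A feature of color $N$ has $N_\tau$ ones among the samples of color $(N,\tau)$, and none among those of color $(N',\tau)$ with $N'\ne N$. So the partition is equitable. Also, $(X^\top y)_j=\sum_{\tau\text{ odd}}N_{j\tau}$ depends only on the color of $j$.

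If $N_j=N_{j'}$, exchanging these two features together with their samples preserves the labeled data. So does exchanging two samples of the same type. Hence samples of the same color are related by a symmetry.

At most $\binom{3t}{t}\le8^t\le\sqrt D$ count vectors have sum at most $2t$. For the feature $j$ of a given sample, $\sum_\tau N_{j\tau}$ is distributed as $1+\operatorname{Bin}(n-1,1/q)$. By Chernoff's bound, it exceeds $2t$ with probability at most $e^{-t/3}$. Hence

$$\mathbb E|\mathcal P|\le t\sqrt D+ne^{-t/3}\le n^{1-c}$$

for an absolute $c>0$ and all large $D$. ∎

## C. Proof for Section 4

*Proof of Proposition 4.1.* Let $\mathcal P$ partition the samples by their projections onto $U$, and put $c_S=\sum_{i\in S}x_i$ for $S\in\mathcal P$. Choose $w\in U$ such that the values $t_S=w\cdot x_i$, $i\in S$, differ between colors. Let $\pi$ be the projection onto $U^\perp$ and $\sigma$ the sigmoid. The hypothesis gives

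$$\sum_{S\in\mathcal P}\sigma(b+t_S)\,\pi c_S=\pi X^\top y\qquad\text{for all }b\in\mathbb R.$$

As rational functions of $e^b$, the terms $\sigma(b+t_S)$ have distinct poles. Hence $\pi c_S=0$, that is, $c_S\in U$, for every $S$. It follows that $\sum_{j\in S}(XX^\top)_{ij}=x_i\cdot c_S$ depends only on the color of $i$. So $(\mathcal P,\mathcal P)$ is equitable on $XX^\top$, and $|\mathcal P|\ge k(X)$. ∎
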